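# Pairwise Demand Privacy in Coded Caching with One Virtual User

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand-private coded caching for $K$ users and $N$ files is commonly built from a non-private scheme with about $NK$ virtual users. We study the pairwise privacy condition of Aravind, Sarvepalli and Thangaraj, under which a user learns nothing about the demand of any one other user. Users do not collude, and coding coefficients may be kept secret. For all $K,N\ge2$, we give a pairwise private scheme with the memory, rate and subpacketization of the Yu–Maddah-Ali–Avestimehr scheme for $K+1$ users. For all $K,N\ge3$, one of its operating points is optimal even among non-private schemes, and is unachievable under the usual joint privacy condition. For $N\ge K^2$ and cache size $M\le N/K$, we prove that pairwise privacy permits the optimal non-private rate if and only if $M\le N/(K+1)$. For linear schemes with joint privacy, the corresponding threshold is $2N/(3K)$.

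## I. Introduction

Caches near the users let a network move part of its load away from the busy hours. Maddah-Ali and Niesen [1] showed that the saving is much larger when one coded packet serves several users. With $K$ users, $N$ files and caches of $Nt/K$ files, their scheme (MAN) splits each file into $\binom Kt$ subfiles. This number is the *subpacketization*. Yu, Maddah-Ali and Avestimehr [2] removed the redundant packets and proved the resulting scheme (YMA) optimal under uncoded prefetching. In several ranges it is optimal among all schemes [3].

These schemes disclose the demands. Wan and Caire [4] and Kamath [5] hid the real users among virtual ones, of which [5] needs $NK$. Aravind, Sarvepalli and Thangaraj [6] drew attention to the resulting subpacketization. They lowered it from 6 to 3 for $K=N=2$ and $M=1$. They also proposed using $2K$ virtual users when an ambiguity of two files is enough.

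Gurjarpadhye et al. [7] reduced $NK$ to $NK-K+1$ and found the exact trade-off for two users. Yan and Tuninetti [8] retained subpacketization $\binom Kt$, even against collusion, by storing keys that occupy $1-t/K$ extra files. For $N\le K$, Lu et al. [9] achieved two small-cache points that have the parameters of non-private schemes for $K+1$ users. The closest work is that of Xu et al. [10], who determined the two segments of the private trade-off at the largest cache sizes. The subpacketization of their scheme grows with $N$.

Two privacy conditions occur in this literature. The condition of [6] protects each other user's demand separately, and we call it *pairwise*. The condition of [7], [9], [10] protects the whole vector of other demands, and we call it *joint*. The difference is noted in [7, Remark 1], but we know of no earlier scheme that gains from it.

We prove the following.

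i) For all $K,N\ge2$, pairwise privacy is achievable with the memory, rate and subpacketization of the YMA scheme for $K+1$ users (Theorem 3).

ii) For $N\ge K$, it is achievable at the rate of the $K$-user MAN scheme on memory intervals of total length at least $N/2-K$ (Corollary 4).

iii) For all $K,N\ge3$, the two privacy conditions have different optimal trade-offs (Corollary 5). This uses the converse of [10].

iv) For $N\ge K^2$ and $M\le N/K$, we determine exactly when pairwise privacy costs no rate, among all schemes. In particular, $K+1$ cannot be replaced by $K$ in i). We also determine the threshold for joint privacy among linear schemes (Theorem 6).

Section II gives the model and a lemma for hiding linear schemes. Section III treats three users and three files, and Section IV contains the general results. Section V concludes. The proof of Theorem 6 is completed in the appendices.

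## II. Problem Statement

### A. System setup

Let $K,N\ge2$ and $[K]=\{0,\dots,K-1\}$. We set $\binom ab=0$ whenever $a<b$.

A server holds independent uniform files $W_0,\dots,W_{N-1}$ of $F$ bits each, and has private randomness. It first fills the cache $Z_k$ of each User $k$. The users then privately send independent uniform demands $D_k\in[N]$. For the demand vector $d$, the server multicasts $X^d$, and we write $X=X^D$. User $k$ must recover $W_{D_k}$ without error from its *view* $(D_k,Z_k,X)$. All headers are counted as part of $Z_k$ and $X$.

A pair $(M,R)$ is achievable if there are schemes with $F\to\infty$ whose caches have at most $(M+o(1))F$ bits and whose transmissions have at most $(R+o(1))F$ bits.

A scheme is *linear with subpacketization $f$* if, apart from headers, it stores and sends linear combinations of $f$ equal subfiles per file and of uniformly random dummy packets. Its coefficients and headers are drawn independently of these packets, from a finite set that does not depend on $F$.

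### B. Two notions of demand privacy

A scheme is *pairwise private* if
$$I(D_k,Z_k,X;\,D_j)=0\quad\text{for all } j\ne k. \tag{1}$$
This is the condition of [6]. It is *jointly private* if
$$I\big(D_k,Z_k,X;\,(D_j)_{j\ne k}\big)=0\quad\text{for all } k. \tag{2}$$
Let $R^*(M)\le R_{\rm p}(M)\le R_{\rm j}(M)$ be the least achievable rates without privacy, under (1), and under (2). A diagonal argument shows that these minima exist.

Neither condition covers collusion or a user who knows the library. As in [10], our users are not told the coefficients of their cached packets. They receive only instructions for decoding their own files, and our privacy proofs rely on this.

Let $m_k(d)$ be the number of distinct files requested by the users other than $k$. Call a scheme *count-private* if, for each $k$, the law of $(Z_k,X^d)$ depends on $d$ only through $d_k$ and $m_k(d)$.

**Lemma 1.** A count-private scheme is pairwise private. Count privacy and joint privacy are each preserved by memory sharing.

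*Proof.* The demand $D_k$ is independent of $(m_k(D),D_j)$. Relabeling the files preserves both $m_k$ and the law of $D$. Hence $D_j$ is uniform given $(D_k,m_k(D))$, which gives (1).

For memory sharing, run two schemes on disjoint parts of the files with independent randomness. Given $d$, the law of the combined view is the product of the two laws. ∎

### C. Hiding a linear scheme

Let $\mathcal E_n=\mathbb F_2^f$ be the space of XORs of the subfiles of $W_n$. A *base scheme* consists of subspaces $\mathcal C_k$ and $\mathcal T^d$ of $\bigoplus_n\mathcal E_n$, with $\dim\mathcal C_k=c$ and $\dim\mathcal T^d\le r$, such that
$$\mathcal E_{d_k}\subseteq\mathcal C_k+\mathcal T^d,\qquad \mathcal C_k\cap\mathcal T^d=0\qquad\text{for all }k,d. \tag{3}$$
Define the *exposure* of User $k$ by
$$\alpha_k(d)=\dim(\mathcal T^d\cap\mathcal E_{d_k}).$$

The next lemma hides everything except the exposure. It combines encrypted decoding instructions [7], random precoding of files [4], [11], and secret changes of basis in the caches [10].

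**Lemma 2.** A base scheme yields a linear scheme with subpacketization $f$ and $(M,R)=(c/f,r/f)$ in which the law of $(Z_k,X^d)$ depends on $d$ only through $d_k$ and $\alpha_k(d)$.

*Proof.* Add dummy packets so that $\dim\mathcal T^d=r$. This affects neither (3) nor the exposures.

The server draws independent uniform invertible binary matrices $\mathsf G_n$, $\mathsf A_k$ and $\mathsf B$, of orders $f$, $c$ and $r$. It runs the base scheme on the precoded files $\mathsf G_nW_n$. It multiplies the packets of a basis of $\mathcal C_k$ by $\mathsf A_k$ to obtain $z_k$, and those of a basis of $\mathcal T^d$ by $\mathsf B$ to obtain $x$.

By (3), there is a unique matrix $\Gamma_k$ such that $W_{d_k}=\Gamma_k(z_k;x)$ as an identity of linear forms. With independent uniform $f\times(c+r)$ binary pads $\mathsf P_k$, set
$$Z_k=(z_k,\mathsf P_k),\qquad X^d=\big(x,(\Gamma_j+\mathsf P_j)_{j\in[K]}\big).$$
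Every user can decode, and the header sizes do not depend on $F$. Because of the pads, it suffices to examine the law of $(z_k,x,\Gamma_k)$.

Put $\mathcal E=\mathcal E_{d_k}$. Extend bases of $\mathcal E\cap\mathcal C_k$ and $\mathcal E\cap\mathcal T^d$ to a basis of $\mathcal E$ by vectors $u_i+v_i$, with $u_i\in\mathcal C_k$ and $v_i\in\mathcal T^d$. If a combination of the $u_i$ lies in $\mathcal E$, so does the same combination of the $v_i$, and it must therefore be trivial. Thus the $u_i$ are independent modulo $\mathcal E\cap\mathcal C_k$. Likewise, the $v_i$ are independent modulo $\mathcal E\cap\mathcal T^d$.

In suitable bases of the three spaces, the inclusion $\mathcal E\subseteq\mathcal C_k\oplus\mathcal T^d$ therefore has a matrix $\mathsf J$ that depends only on $\dim(\mathcal E\cap\mathcal C_k)$ and $\alpha_k(d)$. The first of these depends on $d$ only through $d_k$.

Let $u$ and $v$ be the packets given by these bases of $\mathcal C_k$ and $\mathcal T^d$. Then
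$$(z_k,x,\Gamma_k)=\big(\mathsf A'u,\ \mathsf B'v,\ \mathsf G'\mathsf J\operatorname{diag}(\mathsf A',\mathsf B')^{-1}\big),$$
where $\mathsf A',\mathsf B',\mathsf G'$ are $\mathsf A_k,\mathsf B,\mathsf G_{d_k}^{-1}$ multiplied by fixed invertible matrices. They are thus independent and uniform. The precoded files are uniform and independent of all the matrices. Since $\mathcal C_k\cap\mathcal T^d=0$, so is $(u,v)$. Hence the law depends only on $\mathsf J$. ∎

## III. $(K=3,N=3)$ Coded Caching with Pairwise Privacy

We begin with an $(M=3/2,\ R=2/3)$ scheme with subpacketization 6. It is the case $t=2$ of Theorem 3.

Split file $A$ into $A_0,A_1,A_2,A_{01},A_{02},A_{12}$, and split $B$ and $C$ likewise. In the base scheme, User $k$ stores the subfiles whose index contains $k$. Up to symmetry, the transmissions are as follows.

| Demand | $ABC$ | $AAB$ | $AAA$ |
|---|---|---|---|
| $Y_{012}$ | $A_{12}\oplus B_{02}\oplus C_{01}$ | $A_{12}\oplus A_{02}\oplus B_{01}$ | $A_{12}\oplus A_{02}\oplus A_{01}$ |
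| $Y_{01}$ | $A_1\oplus B_0$ | $A_1\oplus A_0\oplus C_{01}$ | $A_1\oplus A_0\oplus C_{01}$ |
| $Y_{02}$ | $A_2\oplus C_0$ | $A_2\oplus B_0$ | $A_2\oplus A_0\oplus C_{02}$ |
| $Y_{12}$ | $B_2\oplus C_1$ | $A_2\oplus B_1$ | $A_2\oplus A_1\oplus C_{12}$ |
| $(\alpha_0,\alpha_1,\alpha_2)$ | $(0,0,0)$ | $(0,0,1)$ | $(1,1,1)$ |

A user's exposure is 1 exactly when the *other two* users request the same file. After Lemma 2 is applied, this is all that the user learns about them. It says nothing about either demand alone.

Under joint privacy, $5M+8R\ge13$ [10], so this cache size requires $R\ge11/16>2/3$.

## IV. General Scheme and Its Optimality

### A. A scheme with one virtual user

**Theorem 3.** For all $K,N\ge2$ and $1\le t\le K$, there is a count-private, and hence pairwise private, binary linear scheme with subpacketization $\binom{K+1}t$ and
$$M_t=\frac{Nt}{K+1},\qquad R_t=\frac{\binom{K+1}{t+1}-\binom{K+1-N}{t+1}}{\binom{K+1}{t}}.$$

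The scheme masks packets of one MAN layer with subfiles from the next, a device used in [7, Scheme C] and [10]. Those schemes make a user's view independent of all the other demands. We mask only selected packets, so that the exposure becomes a function of $m_k$.

*Proof.* **Base scheme.** Split $W_n$ into subfiles $W_{n,S}$, where $S\subseteq[K]$ and $|S|\in\{t-1,t\}$. User $k$ stores those with $k\in S$. This is the MAN placement for $K+1$ users with one user absent. It has $f=\binom{K+1}t$ and $M=M_t$.

Fix $d$, and let $m$ be the number of requested files. If $m<N$, choose an unrequested file $n^*$, and let $L$ be the set of users whose file is also requested by someone else. If $m=N$, put $L=\varnothing$. Let $\mathcal T^d$ be spanned by the packets
$$Y_S=\bigoplus_{j\in S}W_{d_j,S\setminus\{j\}},\qquad |S|\in\{t,t+1\},$$
with the mask $W_{n^*,S}$ added when $|S|=t$ and $S\subseteq L$. For $k\in S$, User $k$ stores every term except $W_{d_k,S\setminus\{k\}}$. The first condition in (3) follows.

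**Notation.** Let $\Lambda^s$ be the $s$-th exterior power of $\mathbb F_2^K$, with basis $e_S$, $|S|=s$. Identify $\mathcal E_n$ with $\Lambda^t\oplus\Lambda^{t-1}$. In each file, User $k$ stores the multiples of $e_k$.

For a requested file $n$, define the linear form $\phi_n$ by $\phi_n(e_j)=1$ if $d_j=n$ and $\phi_n(e_j)=0$ otherwise. Contraction with $\phi_n$ is the map
$$\partial_ne_S=\sum_{j\in S:\ d_j=n}e_{S\setminus\{j\}}.$$
These maps commute and square to zero. The $\phi_n$ are linearly independent. Taking them as coordinates shows that the common kernel on $\Lambda^s$ of any set of the $\partial_n$ is $\Lambda^s\big(\bigcap\ker\phi_n\big)$, with the intersection over that set.

Let $V$ be the intersection of all the $\ker\phi_n$. It has dimension $K-m$ and contains no $e_k$. If $m<N$, its vectors are supported on $L$.

Let $\pi$ be the projection of $\Lambda^t$ that keeps the $e_S$ with $S\subseteq L$. Then $\mathcal T^d$ is the image of the following linear map $\Psi$ on $\Lambda^{t+1}\oplus\Lambda^t$. The component of $\Psi(x,y)$ is $(\partial_nx,\partial_ny)$ in a requested file $n$, is $(\pi y,0)$ in file $n^*$, and is zero elsewhere.

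**Rate.** The domain of $\Psi$ has dimension $\binom{K+1}{t+1}$, and
$$\ker\Psi=\{(x,y)\in\Lambda^{t+1}V\oplus\Lambda^tV:\ \pi y=0\}. \tag{4}$$
If $m=N$, this has dimension $\binom{K+1-N}{t+1}$. If $m<N$, its dimension is at least $\binom{K-m}{t+1}\ge\binom{K+1-N}{t+1}$. Hence $\dim\mathcal T^d\le fR_t$.

**The intersection $\mathcal C_k\cap\mathcal T^d$.** Suppose every $\partial_nz$ is a multiple of $e_k$. Write $z=z_0+e_k\wedge z_1$ with $z_0,z_1$ free of $e_k$. Then
$$\partial_nz=\partial_nz_0+\phi_n(e_k)z_1+e_k\wedge\partial_nz_1.$$
Thus $z_1=\partial_{d_k}z_0$, and $\partial_nz_0=0$ for $n\ne d_k$. It follows that $\partial_nz_1=0$, and hence $\partial_nz=0$, for every requested $n$.

Now let $\Psi(x,y)\in\mathcal C_k$. Taking $z=x$ and $z=y$ shows that all components in requested files vanish and that $y\in\Lambda^tV$. If $m<N$, the remaining component $\pi y=y$ is a multiple of $e_k$. Since $e_k\notin V$, this forces $y=0$. So (3) holds.

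**Exposure.** The intersection of the $\ker\phi_n$ with $n\ne d_k$ is $V'=V\oplus\langle e_k\rangle$. Therefore $\Psi^{-1}(\mathcal E_{d_k})$ is given by (4) with $V'$ in place of $V$. The exposure is the increase in dimension.

The variable $x$ contributes $\binom{K-m}t$. For the variable $y$, write $y=y_0+e_k\wedge y_1$ with $y_0\in\Lambda^tV$ and $y_1\in\Lambda^{t-1}V$.

- If $k\notin L$, then $\pi y=\pi y_0$. So $y_1$ is free and contributes $\binom{K-m}{t-1}$. In this case $\min\{m_k,N-1\}=m-1$.
- If $k\in L$, then $V'$ is supported on $L$. So $\pi y=y$, and $y$ contributes nothing. In this case $\min\{m_k,N-1\}=m$.

In both cases,
$$\alpha_k(d)=\binom{K-\min\{m_k(d),N-1\}}{t}. \tag{5}$$
Lemmas 2 and 1 complete the proof. ∎

*Remark.* If $N=2$ or $K=2$, then (5) is constant and the scheme is jointly private. The memory and rate in those cases are already achievable by [7].

### B. Privacy without loss of rate

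Let $R_{\rm MAN}(M)$ be the piecewise linear function through the $K$-user MAN points $\big(Nt/K,(K-t)/(t+1)\big)$, $0\le t\le K$.

We use the following bound [3, Theorem 4]. Let $\max\{1,K-N+1\}\le t\le K-1$, $u=\lfloor(N-1)/(K-t)\rfloor$ and $v=N-u(K-t)$. If $2v\le u(2t+1-K)$, then
$$R^*(M)\ge\frac{2K-t+1}{t+1}-\frac{K(K+1)}{t(t+1)}\cdot\frac MN. \tag{6}$$
The right side is the line through the MAN points $t-1$ and $t$.

**Corollary 4.** Let $N\ge K$ and $1\le t\le K$. Then $R_{\rm p}(M)\le R_{\rm MAN}(M)$ whenever
$$\min\Big\{M_t,\ \frac{N(t-1)}K+1\Big\}\le M\le M_t.$$
These intervals have total length at least $N/2-K$. If $N\ge K^2$ and $t\ge K/2$, then $R_{\rm p}(M)=R^*(M)$ on the $t$-th interval.

*Proof.* Let $0\le q\le N-K$. Add to every file $q$ further layers of subfiles indexed by the $(t-1)$-sets, cached by the same rule. Choose distinct unrequested files $n_1,\dots,n_q$, different from $n^*$ if $m<K$. (If $m=K$, then $L=\varnothing$ and $n^*$ is unused.) For the $i$-th new layer, send its packets $Y_S$, $|S|=t$, each masked by $W_{n_i,S}$.

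Each new mask occurs in only one packet, so (5) is unchanged. The proof of (3) applies to each new layer with $\pi$ replaced by the identity. The resulting scheme is count-private.

It has $\binom Kt+(q+1)\binom K{t-1}$ subfiles per file and sends at most $\binom K{t+1}+(q+1)\binom Kt$ packets. These are the parameters of memory sharing between the MAN points $t$ and $t-1$, with weight
$$\lambda=\frac{K-t+1}{K+1+qt}$$
on the former. For $q=0$ the memory is $M_t$. For $q=N-K$ we have $\lambda<K/N$, so the memory is below $N(t-1)/K+1$. Lemma 1 fills in the interval.

The claim on length follows from $\sum_t\big(M_t-N(t-1)/K\big)=N/2$.

Finally, let $N\ge K^2$. For $K/2\le t\le K-1$, we have $u\ge K\ge2v$, so (6) applies. For $t=K$, use the cut-set bound $R^*(M)\ge1-M/N$ of [1]. ∎

### C. Separation from joint privacy

**Corollary 5.** For all $K,N\ge3$, at $M=N(K-1)/(K+1)$,
$$R^*(M)=R_{\rm p}(M)=\frac2K<R_{\rm j}(M).$$

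*Proof.* Theorem 3 with $t=K-1$ gives rate $2/K$. Bound (6) applies with $u=N-1$ and $v=1$, and gives the same value.

By [10, Theorem 2], every jointly private scheme with $K,N\ge3$ satisfies
$$K[2+(K+1)(N-1)]M+N(K-1)[2+K(N-1)]R\ \ge\ N[2K+(K-1)(K+2)(N-1)].$$
At our point, the left side falls short of the right by $4N/(K(K+1))$. ∎

The table compares schemes for $K=3$, $N=10$ and $M=5$. A sum denotes memory sharing between two schemes. The gain in rate over [10] is small, but the optimal non-private rate is met exactly with six subfiles.

| Scheme | Privacy | Rate | Subpacketization |
|---|---|---|---|
| $NK$ virtual users [5], [6] | joint | $15/16$ | $\binom{30}{15}$ |
| $2K$ virtual users [6] | ambiguity of two files | $3/4$ | $20$ |
| Privacy keys [8] | joint, with collusion | $7/9$ | $3+3$ |
| Layered scheme [10] | joint | $39/58$ | $271+28$ |
| Theorem 3 | pairwise | $2/3$ | $6$ |

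### D. Exact thresholds for large libraries

For $N\ge K^2$ and $M\le N/K$, the non-private optimum is [3]
$$R^*(M)=K-\frac{K(K+1)}2\cdot\frac MN. \tag{7}$$

**Theorem 6.** Let $N\ge K^2$ and $0\le M\le N/K$.

(a) $R_{\rm p}(M)=R^*(M)$ if and only if $M\le N/(K+1)$.

(b) If $M\le2N/(3K)$, then $R_{\rm j}(M)=R^*(M)$, by memory sharing between linear schemes. If $M>2N/(3K)$, no jointly private linear scheme achieves $(M,R^*(M))$.

*Proof.* At $M=0$, take $f=1$ and let $\mathcal T^d$ be spanned by the requested files. All exposures equal 1, so $(0,K)$ is achievable with joint privacy, as was shown in [7].

Theorem 3 with $t=1$ gives the point $(N/(K+1),K/2)$. Appendix B gives the jointly private point $(2N/(3K),(2K-1)/3)$. All three points lie on (7), so achievability follows from Lemma 1. The converses are proved in Appendix A. ∎

For $K=2$, both thresholds equal $N/3$, in agreement with [7]. Their ratio tends to $3/2$ as $K$ grows.

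## V. Conclusion

Under the privacy condition of [6], the YMA parameters for $K+1$ users are achievable whatever the size of the library. For $N\ge K^2$ and $M\le N/K$, this construction reaches the largest cache size at which privacy costs no rate.

We have not shown that $M_t$ is the corresponding threshold for $2\le t\le K-1$, or that the subpacketization $\binom{K+1}t$ is minimal. It also remains open whether the converse in Theorem 6(b) holds for nonlinear schemes when $K\ge3$.

## Appendix A: Impossibility Results for Large Libraries

### A. Notation and setup

Let $N\ge K^2$, $\mu=M/N\le1/K$ and $\kappa=K(K+1)/2$. Consider any sequence of schemes achieving $(M,R)$, where
$$R=K-\kappa\mu=\sum_{i=1}^K(1-i\mu).$$

For each $F$, let $\Omega$ be an event determined by the files and the server's randomness, with probability bounded away from zero. Condition on $\Omega$ and divide all entropies by $F$. Pass to a subsequence on which all joint entropies of the $W_n$, $Z_k$ and $X^d$ converge. Write $\bar H$ and $\bar I$ for the limiting entropy and mutual information.

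Conditioning increases probabilities by at most a bounded factor, so $\bar H(W_{\mathcal B})=|\mathcal B|$ for every set $\mathcal B$ of files. We also have $\bar H(Z_k)\le M$, $\bar H(X^d)\le R$ and $\bar H(W_{d_k}\mid Z_k,X^d)=0$.

Suppose Users $k_1,\dots,k_s$ request files $n_1,\dots,n_s$, and let $U$ be any collection of files and caches. Decoding gives
$$\bar H(X^d\mid U)\ge\bar H(W_{n_1}\mid U,Z_{k_1})+\bar H(X^d\mid U,Z_{k_1},W_{n_1}).$$
Iterating, we obtain
$$\bar H(X^d\mid U)\ge\sum_{i=1}^s\bar H(W_{n_i}\mid U,Z_{k_1},\dots,Z_{k_i},W_{n_1},\dots,W_{n_{i-1}}). \tag{8}$$

### B. Lemmas on the structure of optimal schemes

The next two lemmas hold for every choice of $\Omega$ and do not use privacy. The first extracts the equality case from the proof of (7) in [3].

**Lemma 7.** For every nonempty set $\mathcal A$ of users and every set $\mathcal B$ of files:

(a) $\bar H(Z_{\mathcal A}\mid W_{\mathcal B})=\sum_{k\in\mathcal A}\bar H(Z_k\mid W_{\mathcal B})$ if $|\mathcal B|\ge|\mathcal A|-1$.

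(b) $\bar H(W_n\mid Z_{\mathcal A},W_{\mathcal B})\ge1-|\mathcal A|\mu$ if $n\notin\mathcal B$.

*Proof.* Let $g(a,b)$ be the average of $\bar H(Z_{\mathcal A}\mid W_{\mathcal B})$ over $|\mathcal A|=a$ and $|\mathcal B|=b$. For $b<N$, put
$$\rho(a,b)=\frac{g(a,b)}{a(N-b)}.$$
By Han's inequality, $\rho$ is nonincreasing in $a$. Since the files are independent, $\bar I(Z_{\mathcal A};W_n\mid W_{\mathcal B})$ is nondecreasing in $\mathcal B\not\ni n$. Thus $g$ is concave in $b$. As $g(a,N)\ge0$, it follows that $\rho$ is nondecreasing in $b$.

For $1\le i\le K$, set $p_i=\rho(i,i-1)$ and $\epsilon_i=\rho(i,i)-p_i\ge0$. Then $p_1\le\mu$ and $p_{i+1}\le p_i+\epsilon_i$. Take (8) with $s=K$ and $U$ empty, and average over all orders of the users and all choices of distinct files. This gives
$$\begin{aligned}\kappa\mu&\le\sum_{i=1}^K\big[g(i,i-1)-g(i,i)\big]=\sum_{i=1}^K\big[ip_i-i(N-i)\epsilon_i\big]\\&\le\kappa\mu-\sum_{i=1}^K\Big[i(N-i)-\sum_{j=i+1}^Kj\Big]\epsilon_i.\end{aligned}$$
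Each bracket in the last line is at least $N-\kappa>0$. Hence $\epsilon_i=0$ and $p_i=\mu$ for all $i$.

We now have $g(a,b)=a\mu(N-b)$ for $b=a-1$ and $b=a$. Concavity and the monotonicity of $\rho$ extend this to all $b\ge a-1$. In that range $g(a,b)=a\,g(1,b)$. Subadditivity is therefore tight on average, and so in every instance. This proves (a).

Put $\mu_{k,n}=\bar H(Z_k\mid W_{[N]\setminus\{n\}})$. These numbers have average $g(1,N-1)=\mu$. Enlarging $\mathcal B$ to $[N]\setminus\{n\}$ shows that
$$\bar I(Z_{\mathcal A};W_n\mid W_{\mathcal B})\le\sum_{k\in\mathcal A}\mu_{k,n}. \tag{9}$$
By (8) and (9), every order of the users and every choice of distinct files satisfy
$$\kappa\mu\le\sum_{i=1}^K\sum_{j\le i}\mu_{k_j,n_i}.$$
The right side averages to $\kappa\mu$, so equality always holds. Replacing $n_1$ by an unused file shows that $\mu_{k,n}$ does not depend on $n$. Exchanging $k_1$ and $k_2$ then shows that it does not depend on $k$. Thus $\mu_{k,n}=\mu$, and (9) gives (b). ∎

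**Lemma 8.** (a) If $d$ has $K$ distinct entries, then $\bar I(X^d;W_{d_k})\le1-K\mu$ for every $k$.

(b) If $d_0=d_1=n$ and $d$ has $K-1$ distinct entries, then $\bar I(X^d;W_n)\ge\mu$.

*Proof.* For (a), apply (8) to the other $K-1$ users with $U=W_{d_k}$. By Lemma 7(b),
$$\bar H(X^d\mid W_{d_k})\ge\sum_{i=1}^{K-1}(1-i\mu)=R-(1-K\mu).$$

For (b), put $\alpha=\bar I(X^d;W_n)$. For any demand with $d_k=n$, decoding and Lemma 7(b) give
$$\bar I(X^d;Z_k\mid W_n)=\bar I(X^d;Z_k,W_n)-\alpha\ge\bar H(W_n\mid Z_k)-\alpha\ge1-\mu-\alpha. \tag{10}$$
By Lemma 7(a), $\bar I(Z_0;Z_1\mid W_n)=0$. Using (8) for the remaining users, we obtain
$$\begin{aligned}R&\ge\alpha+\bar I(X^d;Z_0\mid W_n)+\bar I(X^d;Z_1\mid W_n)+\bar H(X^d\mid W_n,Z_0,Z_1)\\&\ge\alpha+2(1-\mu-\alpha)+\sum_{i=3}^K(1-i\mu)=R+\mu-\alpha.\end{aligned}$$
Hence $\alpha\ge\mu$. ∎

### C. Converse for Theorem 6(a)

Suppose $\mu>1/(K+1)$, and choose $\theta$ with $1-\mu<\theta<K\mu$. We construct a test by which User 0 learns something about $D_1$.

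Let $Q_n$ be the joint law of $(W_n,X)$ under random demands. Let $E$ be the event
$$Q_{D_0}(W_{D_0}\mid X)\ge2^{-\theta F}.$$
User 0 can determine from its view whether $E$ occurs.

*If $d$ has distinct entries, then $\Pr(E\mid D=d)\to0$.* Otherwise, along a subsequence, take $\Omega$ to be the event that $E$ occurs under demand $d$. For each value of $X^d$, at most $2^{\theta F}$ values of $W_{d_0}$ pass the test. Hence $\bar H(W_{d_0}\mid X^d)\le\theta<K\mu$, contradicting Lemma 8(a).

*If $d$ is as in Lemma 8(b), then $\Pr(E\mid D=d)\to1$.* Otherwise, along a subsequence, take $\Omega$ to be the event that $E$ fails under demand $d$. Let $P$ be the law of $(W_n,X^d)$ given $\Omega$. Then $P\le\gamma Q_n$ pointwise, where $\gamma=N^K/\Pr(\Omega)$ is bounded. By the chain rule for relative entropy,
$$H_P(W_n\mid X^d)\ge\mathbb E_P\big[-\log_2Q_n(W_n\mid X^d)\big]-D_{\rm KL}(P\,\|\,Q_n)\ge\theta F-\log_2\gamma.$$
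Hence $\bar H(W_n\mid X^d)\ge\theta>1-\mu$, contradicting Lemma 8(b).

Let $\beta$ be the probability that all $K$ demands are distinct. Then $\beta\ge1-\binom K2/N>1/2$. Given $D_0=D_1$, there are $K-1$ distinct demands with probability at least $\beta$. The two claims therefore give
$$\Pr(E)\le1-\beta+o(1),\qquad\Pr(E\mid D_1=D_0)\ge\beta-o(1).$$
Under (1), $D_1$ is uniform and independent of $(\mathbf 1_E,D_0)$, so these two probabilities are equal. This is a contradiction. ∎

### D. Converse for Theorem 6(b)

Let the scheme be linear and jointly private, and let $\Omega$ be the sure event. Given the coefficients and headers, entropies are proportional to ranks. Conditioning on them changes entropies by $O(1)$. Hence the limits satisfy Ingleton's inequality for ranks [12]:
$$\bar I(U_1;U_2\mid U)\le\bar I(U_1;U_2\mid U,U_3)+\bar I(U_1;U_2\mid U,U_4)+\bar I(U_3;U_4\mid U).$$

Take $U=W_n$ and $U_1=Z_k$, and let $U_2$ consist of the other caches. Let $U_3$ and $U_4$ be disjoint sets of $K-2$ files other than $W_n$. The right side vanishes by Lemma 7(a) and the independence of the files. Thus, in the limit, all $K$ caches are independent given $W_n$.

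Let $d=(n,\dots,n)$ and $\alpha=\bar I(X^d;W_n)$. User 0 sees both $X$ and $W_{D_0}$. By (2), the law of this pair is the same under $d$ as under a demand with distinct entries in which User 0 requests $n$. Lemma 8(a) gives $\alpha\le1-K\mu$. By (10) and the independence just proved,
$$K-\kappa\mu\ge\alpha+\sum_k\bar I(X^d;Z_k\mid W_n)\ge\alpha+K(1-\mu-\alpha)\ge1+K(K-2)\mu.$$
This rearranges to $\mu\le2/(3K)$. ∎

## Appendix B: A Jointly Private Scheme at $M=2N/(3K)$

Let $N\ge K^2$. Split $W_n$ into $3K$ subfiles $a_{n,k},b_{n,k},s_{n,k}$, $k\in[K]$. User $k$ stores $a_{n,k}$ and $b_{n,k}$ for every $n$.

Fix a demand $d$ with $m$ requested files. For each requested $n$, let $G_n$ be the set of users requesting it, and choose a leader $\ell_n\in G_n$. The space $\mathcal T^d$ is spanned by three kinds of packets.

1. For each requested $n$, take $a_{n,j}\oplus a_{n,\ell_{d_j}}$ for each of the $K-m-|G_n|+1$ non-leaders $j\notin G_n$. Take also $m+|G_n|-1\le K$ of the subfiles $s_{n,k}$. These span a space $\mathcal U_n\subseteq\mathcal E_n$ of dimension $K$.

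2. For each pair $\{n,n'\}$ of requested files, take $a_{n,\ell_{n'}}\oplus a_{n',\ell_n}$ and $b_{n,\ell_{n'}}\oplus b_{n',\ell_n}$.

3. For each user, take subfiles that complete a basis of its requested file, as counted below. Mask each with a different subfile that this user stores from an unrequested file.

We will use the following fact.

$(*)$ For each requested $n$, the subfiles $a_{n,\ell_{n'}}$, $n'\ne n$, and $b_{n,j}$, $j\in[K]$, are independent modulo $\mathcal U_n$.

**Decoding and rate.** A user $k\in G_n$ obtains $a_{n',\ell_n}$ from its cache and $\mathcal U_{n'}$. It therefore recovers the $m-1$ subfiles $a_{n,\ell_{n'}}$. The leader also recovers the $m-1$ subfiles $b_{n,\ell_{n'}}$. The recovered subfiles, the two cached subfiles of $W_n$ and a basis of $\mathcal U_n$ are linearly independent.

A non-leader thus needs $2K-1-m$ packets of the third kind, and a leader needs $2K-2m$. There are $2(N-m)\ge2K$ masks available to each user. The total number of packets is
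$$mK+m(m-1)+m(2K-2m)+(K-m)(2K-1-m)=2K^2-K,$$
so the rate is $(2K-1)/3$.

**Exposure.** A combination lying in $\mathcal E_n$, for requested $n$, uses no packet of the third kind, since each mask occurs only once. By $(*)$, using a packet of the second kind leaves nonzero components in two files. Hence $\mathcal T^d\cap\mathcal E_n=\mathcal U_n$, and every exposure equals $K$.

**The intersection $\mathcal C_k\cap\mathcal T^d$.** Consider a combination lying in $\mathcal C_k$, with $k\in G_n$. It uses no packet of the third kind meant for another user, because that packet's mask is not in $\mathcal C_k$.

In a requested file $n'\ne n$, its component lies in $\langle a_{n',k},b_{n',k}\rangle$, and $a_{n',k}\equiv a_{n',\ell_n}$ modulo $\mathcal U_{n'}$. By $(*)$, the only packets of the second kind that can occur are those that User $k$ used for decoding above.

The $\mathcal E_n$-components of these packets, of User $k$'s packets of the third kind, and of a basis of $\mathcal U_n$ are independent modulo $\langle a_{n,k},b_{n,k}\rangle$. So none of them occurs. What remains lies in $\bigoplus_{n'\ne n}\mathcal U_{n'}$. This meets $\mathcal C_k$ trivially, again by $(*)$.

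Thus (3) holds with constant exposure, and Lemma 2 gives a jointly private linear scheme. ∎
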